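# EXACT CARDINAL THRESHOLDS FOR STABILITY ALONG RAYS IN CONVEX INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded convex program with finitely many constraints has a Lagrange multiplier if and only if its optimal value does not decrease at an infinite rate along any ray of right-hand side perturbations. This paper determines exactly how many constraints this criterion admits, for finitely supported multipliers and finite-valued lower semicontinuous convex data on a Banach space $X\neq\{0\}$. The criterion holds for all programs indexed by $T$ if and only if $|T|$ is smaller than the bounding number $\mathfrak b$ ($X$ finite dimensional), the pseudo-intersection number $\mathfrak p$ ($X$ separable and infinite dimensional), or $\aleph_1$ ($X$ non-separable). In dimension at least two, the same thresholds decide whether the absence of a duality gap can be tested along rays. In separable spaces they are also exact for a characterization of the Farkas-Minkowski constraint qualification. In finite dimensions semialgebraic constraints need not be counted, so that the criteria hold for linear and convex polynomial semi-infinite programs with arbitrary index sets.

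## 1. INTRODUCTION

We study the convex problem

$$
\begin{array}{lll}
(\mathrm P)\quad&\text{Minimize}& f(x)\\
&\text{subject to}& f_t(x)\le 0,\quad t\in T,\\
&& x\in C,
\end{array}
$$

posed in a real Banach space $X\ne\{0\}$. Here $T$ is any set, $C\subset X$ is closed and convex, and $f,f_t:X\to\mathbb R$ are lower semicontinuous (l.s.c.) convex functions, hence continuous. The solution set $A$ of the system

$$
\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}
$$

is always supposed to be non-empty. For $u\in\mathbb R^T$ we put

$$
A_u:=\{x\in C\mid f_t(x)\le u_t,\ t\in T\},\qquad h(u):=\inf\{f(x)\mid x\in A_u\}.
$$

Dinh, Goberna, López and Son [6, Theorem 7] proved that a bounded problem (P) is *inf-dif-stable* under the Farkas-Minkowski (FM) constraint qualification and a closedness condition. This property, taken from [16], means that the directional derivative $h'(0,\cdot)$ has a continuous linear minorant on $\mathbb R^T$. It is equivalent to the existence of a finitely supported Lagrange multiplier [6, Lemma 7]. Likewise, there is no duality gap exactly when $h$ is l.s.c. at $0$ for the product topology [6, Lemma 5].

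For finite $T$ the linear minorant is superfluous: a multiplier exists as soon as

$$
h'(0,u)>-\infty,\quad\forall u\in\mathbb R^T \tag{1.1}
$$

([17, Corollary 29.1.2]; see also [11]). Our objective is to find how far the stability theorems of [6] can be improved in this way, by looking at one ray of perturbations at a time. We prove that (1.1) yields a multiplier for all problems in $X$ indexed by $T$ if and only if $|T|<\kappa(X)$, where

$$
\kappa(X):=\begin{cases}
\mathfrak b,&\text{if } \dim X<\infty,\\
\mathfrak p,&\text{if } X \text{ is separable and } \dim X=\infty,\\
\aleph_1,&\text{if } X \text{ is not separable.}
\end{cases}\tag{1.2}
$$

The classical cardinals $\mathfrak p$ and $\mathfrak b$, recalled in Section 2, satisfy $\aleph_1\le\mathfrak p\le\mathfrak b\le 2^{\aleph_0}$. Only the usual axioms of set theory (ZFC) are used. It follows that the criterion fails for $T=[0,1]$, even in one variable, and that its validity for $\aleph_1$ constraints in one variable is undecidable.

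Necessary and sufficient conditions for strong duality have been obtained since [6], for instance in [12], [10] and [7]. They are expressed through epigraphs of conjugate functions. Duals with larger sets of multipliers are studied in [1] and [14]. The work closest to ours concerns limiting formulas for the dual value. Karney [15] stated that, in semi-infinite programming, this value is the limit of $h$ at $0$ along the ray of positive constant functions. Goberna and Volle [13] disproved this and gave a correct formula involving all finite subsystems. We show that, if $\dim X\ge2$, every problem admits a suitable single ray exactly when $|T|<\kappa(X)$. Related cardinal questions have been studied for barrelled spaces [18] and for sequences of probability measures [4], but we know of no earlier threshold of this kind in Lagrange duality.

Section 2 fixes the notation and collects known facts. Section 3 constructs sequences which eventually lie in each member of a given family of convex sets. Section 4 uses them to prove the duality and stability theorems, in which semialgebraic constraints on $\mathbb R^n$ are not counted. Section 5 derives a Karush-Kuhn-Tucker (KKT) criterion for smooth semi-infinite problems with arbitrary $T$, and characterizes the FM property and its local version. Section 6 proves that the thresholds (1.2) are exact.

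## 2. PRELIMINARIES

We write $\mathbb N=\{1,2,\dots\}$ and $r^+=\max\{r,0\}$. The space of finitely supported families $\lambda=(\lambda_t)_{t\in T}$ is denoted by $\mathbb R^{(T)}$, its positive cone by $\mathbb R^{(T)}_+$, and $\lambda(u):=\sum_t\lambda_tu_t$. With $L(x,\lambda):=f(x)+\sum_t\lambda_tf_t(x)$, the dual of (P) is

$$
(\mathrm D)\quad\text{Maximize }\ \inf_{x\in C}L(x,\lambda),\quad \lambda\in\mathbb R^{(T)}_+ .
$$

The optimal values are $v(\mathrm P)=h(0)$ and $v(\mathrm D)$. The function $h$ is convex and non-increasing, and

$$
h(u)\ge\inf_{x\in C}L(x,\lambda)-\lambda(u),\quad\forall u\in\mathbb R^T,\ \forall\lambda\in\mathbb R^{(T)}_+ . \tag{2.1}
$$

In particular $v(\mathrm D)\le v(\mathrm P)<+\infty$. We call (P) *bounded* if $v(\mathrm P)$ is finite. In that case

$$
h'(0,u)=\inf_{s>0}\frac{h(su)-h(0)}{s},
$$

and a *multiplier* is any $\lambda\in\mathbb R^{(T)}_+$ such that $L(\cdot,\lambda)\ge v(\mathrm P)$ on $C$. A bounded problem is *inf-stable* if $h$ is l.s.c. at $0$, and *inf-dif-stable* if $h'(0,\cdot)\ge\lambda_0$ for some $\lambda_0\in\mathbb R^{(T)}$.

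**Lemma 1** ([6, Lemmas 5 and 7]). *A bounded problem (P) is inf-stable if and only if $v(\mathrm D)=v(\mathrm P)$. It is inf-dif-stable if and only if it has a multiplier.*

Let $\delta_C$ be the indicator function of $C$ and $N_C(a)$ its normal cone at $a$. Following [6], $\sigma$ is *FM* if the convex cone

$$
K:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}f_t^*\Big)+\operatorname{epi}\delta_C^*
$$

is weak$^*$-closed. It is *locally Farkas-Minkowski* (LFM) if

$$
N_A(a)=N_C(a)+\operatorname{cone}\Big(\bigcup_{t:\,f_t(a)=0}\partial f_t(a)\Big),\quad\forall a\in A .
$$

The *KKT condition* holds at $a\in A$ if, for some $\lambda\in\mathbb R^{(T)}_+$,

$$
0\in\partial f(a)+\sum_{t\in T}\lambda_t\partial f_t(a)+N_C(a)\quad\text{and}\quad\lambda_tf_t(a)=0,\ \forall t\in T. \tag{2.2}
$$

The next lemma is known (see [6] and [12]).

**Lemma 2.** *(i) If $a$ is a minimizer of (P), then (P) has a multiplier if and only if the KKT condition holds at $a$.*

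*(ii) $\sigma$ is FM if and only if (P) has a multiplier for every $f\in X^*$ bounded below on $A$.*

*(iii) $\sigma$ is LFM if and only if (P) has a multiplier for every $f\in X^*$ attaining its minimum on $A$.*

*Proof.* The functions are continuous, so the exact sum rules for subdifferentials and conjugates apply [19, Theorem 2.8.7]. A vector $\lambda\in\mathbb R_+^{(T)}$ is a multiplier if and only if $a$ minimizes $L(\cdot,\lambda)$ on $C$ and $\lambda_tf_t(a)=0$ for all $t$. This gives (i), and (iii) follows on taking $-f\in N_A(a)$.

For $f\in X^*$ and $\alpha\in\mathbb R$, the sum rule shows that $(-f,-\alpha)\in K$ if and only if $L(\cdot,\lambda)\ge\alpha$ on $C$ for some $\lambda\in\mathbb R_+^{(T)}$. By [6, (3.1)], $(-f,-\alpha)$ is in the weak$^*$-closure of $K$ if and only if $f\ge\alpha$ on $A$. This gives (ii). $\square$

**Lemma 3** ([9]). *Let $g_1,\dots,g_m$ be real convex functions on $C$. If no $x\in C$ satisfies $g_i(x)<0$ for all $i$, then some convex combination of $g_1,\dots,g_m$ is non-negative on $C$.*

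A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We use two standard facts [3, Propositions 2.2.4 and 2.6.1]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function $\gamma:[1,+\infty[\,\to\mathbb R$ satisfies $|\gamma(m)|\le m^N$ for some $N$ and all large $m$.

A family $G\subset\mathbb N^{\mathbb N}$ is *bounded* if there is $\gamma:\mathbb N\to\mathbb R$ such that each $g\in G$ satisfies $g(n)\le\gamma(n)$ for all large $n$. The least cardinality of an unbounded family is $\mathfrak b$. A *pseudo-intersection* of a family $\mathcal F$ of subsets of $\mathbb N$ is an infinite set $P\subset\mathbb N$ such that $P\setminus F$ is finite for each $F\in\mathcal F$. The least cardinality of a family which has no pseudo-intersection, although all its finite intersections are infinite, is $\mathfrak p$. See [2] or [8].

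We fix an unbounded family $G$ with $|G|=\mathfrak b$. Replacing each $g$ by $n\mapsto\max_{i\le n}g(i)$, we assume that its members are non-decreasing. We also fix a family $\mathcal F$ of cardinality $\mathfrak p$ as in the definition of $\mathfrak p$. Let $\mathcal I$ consist of the singletons of $\mathbb N$ and the non-empty sets $\mathbb N\setminus F$, $F\in\mathcal F$. Then $|\mathcal I|=\mathfrak p$, and no finite subfamily of $\mathcal I$ covers $\mathbb N$.

**Lemma 4.** *(i) For each $u\in\mathbb R^G$ there is $n\in\mathbb N$ such that $\sup\{g(n)\mid g\in G,\ u_g\le n\}=+\infty$.*

*(ii) If $n_k\to\infty$ in $\mathbb N$ and $z_k\in\mathbb R$, then some $g\in G$ satisfies $g(n_k)>z_k$ for infinitely many $k$.*

*(iii) For each sequence $(n_k)$ in $\mathbb N$, some $I\in\mathcal I$ contains $n_k$ for infinitely many $k$.*

*(iv) For each $u\in\mathbb R^{\mathcal I}$ there is $j\in\mathbb N$ such that the sets $I\in\mathcal I$ with $u_I\le j$ cover $\mathbb N$.*

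*Proof.* (i) Otherwise these suprema (taken as $0$ for the empty set) define a function of $n$ which bounds $G$.

(ii) Passing to a subsequence, suppose that $n_k\ge k$. If the assertion fails, each $g\in G$ satisfies $g(k)\le g(n_k)\le z_k$ for large $k$, so $G$ is bounded.

(iii) If the sequence has finite range, take a singleton. Otherwise use that its range is not a pseudo-intersection of $\mathcal F$.

(iv) If not, choose for each $j$ a number $n_j$ outside every $I$ with $u_I\le j$. Then $n_j\notin I$ whenever $j\ge u_I$, contrary to (iii). $\square$

## 3. CENTERED FAMILIES OF CONVEX SETS

A non-empty family of sets is *centered* if its finite intersections are non-empty.

**Definition 1.** *A sequence enters the family $\mathcal W$ if each $W\in\mathcal W$ contains all but finitely many of its terms.*

Every countable centered family is entered by some sequence. The following extension is a standard use of $\mathfrak p$ (cf. [8]).

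**Proposition 1.** *Every centered family $\mathcal W$ of fewer than $\mathfrak p$ open subsets of a separable metric space is entered by some sequence.*

*Proof.* Let $Y$ be countable and dense. The subsets $(W\cap Y)\times\mathbb N$, $W\in\mathcal W$, of the countable set $Y\times\mathbb N$ have infinite finite intersections. Enumerate a pseudo-intersection of them without repetitions, and take first coordinates. $\square$

In finite dimensions, convexity allows us to replace $\mathfrak p$ by $\mathfrak b$ and to disregard the semialgebraic members. We begin with open cones, which are not required to contain the origin.

**Lemma 5.** *Let $E$ be a finite dimensional Euclidean space with closed unit ball $B$. Let $\mathcal Q$ be a centered family of open convex cones in $E$, fewer than $\mathfrak b$ of which are not semialgebraic. Then there is a sequence $(x_k)$ such that, for each $Q\in\mathcal Q$, $x_k+B\subset Q$ for all large $k$.*

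*Proof.* We use induction on $\dim E$, the case $E=\{0\}$ being trivial. Let $\dim E\ge1$. Each finite intersection of members of $\mathcal Q$ meets the unit sphere. By compactness, some unit vector $e$ belongs to $\operatorname{cl}Q$ for all $Q\in\mathcal Q$. Since $Q$ is an open convex cone,

$$
Q+re\subset Q,\quad\forall r\ge0. \tag{3.1}
$$

Let $\pi$ be the orthogonal projection onto $E':=e^\perp$, and let $B':=\pi(B)$. The sets $\pi(Q)$ form a centered family of open convex cones in $E'$, and $\pi(Q)$ is semialgebraic if $Q$ is. By the induction hypothesis there are $y_k\in E'$ such that, for each $Q$, $y_k+B'\subset\pi(Q)$ for large $k$.

For $Q\in\mathcal Q$ and real $m\ge1$, define

$$
Y_Q(m):=\{y\in E'\mid \|y\|\le m,\ y+B'\subset\pi(Q)\},
$$

$$
\gamma_Q(m):=\inf\{r>0\mid 2y+re+B\subset Q,\ \forall y\in Y_Q(m)\}.
$$

We claim that $\gamma_Q(m)$ is finite. If $y\in\operatorname{cl}Y_Q(m)$, then $y+\frac12B'\subset\pi(Q)$, and so $2y+B'\subset\pi(Q)$. Hence the compact set $2\operatorname{cl}Y_Q(m)+B$ lies in $\pi^{-1}(\pi(Q))$. By (3.1), the open sets $Q-re$, $r>0$, increase with $r$ and have union $\pi^{-1}(\pi(Q))$. One of them therefore contains that compact set, which proves the claim.

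If $Q$ is semialgebraic, so is $\gamma_Q$, and then $\gamma_Q(m)\le2^m$ for large $m$. There are fewer than $\mathfrak b$ other functions $\gamma_Q$. Consequently there is $\gamma:\mathbb N\to\mathbb N$ such that, for every $Q\in\mathcal Q$, $\gamma_Q(m)<\gamma(m)$ for all large $m\in\mathbb N$.

Choose integers $m_k\ge\max\{k,\|y_k\|\}$ and put

$$
x_k:=2y_k+\gamma(m_k)e .
$$

Given $Q$, for large $k$ we have $y_k\in Y_Q(m_k)$ and $\gamma(m_k)>\gamma_Q(m_k)$. By (3.1), $x_k+B\subset Q$. $\square$

**Proposition 2.** *Let $\mathcal W$ be a centered family of convex subsets of $\mathbb R^n$, fewer than $\mathfrak b$ of which are not semialgebraic. Then some sequence enters $\mathcal W$.*

*Proof.* Among the finite intersections of members of $\mathcal W$ choose one, $W_0$, whose affine hull $M$ has least dimension. For $W\in\mathcal W$, let $W'$ be the interior of $W\cap M$ relative to $M$. If $W_1,\dots,W_m\in\mathcal W$, the convex set $W_0\cap W_1\cap\dots\cap W_m$ has affine hull $M$, so it has interior points relative to $M$. Thus the sets $W'$ form a centered family.

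Identify $M$ with $\mathbb R^d$ and consider the open convex cones

$$
Q_W:=\{(rx,r)\mid x\in W',\ r>0\}\subset\mathbb R^{d+1}.
$$

They form a centered family, and $Q_W$ is semialgebraic if $W$ is. By Lemma 5, some sequence $(x_k,r_k)$ enters this family. After discarding finitely many terms we have $r_k>0$, and $(x_k/r_k)$ enters $\mathcal W$. $\square$

## 4. DUALITY AND STABILITY ALONG RAYS

**Definition 2.** *A bounded problem (P) is called*

*(i) radially stable if $\liminf_{s\downarrow0}h(su)\ge h(0)$ for every $u\in\mathbb R^T$;*

*(ii) sequentially stable if $\liminf_k h(u^k)\ge h(0)$ for every sequence $(u^k)$ converging pointwise to $0$;*

*(iii) radially calm if (1.1) holds.*

Each of (ii) and (iii) implies (i). Moreover, inf-stability implies (ii), and inf-dif-stability implies (iii).

Radial calmness can be read as an exact penalty property. If all $u_t$ are positive and $\rho>0$, then $h'(0,u)\ge-\rho$ means that

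$$
f(x)+\rho\sup_{t\in T}\frac{f_t(x)^+}{u_t}\ge v(\mathrm P),\quad\forall x\in C .
$$

Since $h$ is non-increasing, (P) is radially calm if and only if the supremum penalty is exact for every scaling of the constraints.

The results of this section use the following smallness condition, which involves neither $f$ nor $C$:

**(SC)** Either $|T|<\kappa(X)$, or $\dim X<\infty$ and fewer than $\mathfrak b$ of the functions $f_t$ are not semialgebraic.

Put $Z:=C\times\,]0,+\infty[$ and $W_t:=\{(x,s)\in X\times\mathbb R\mid f_t(x)<s\}$.

**Lemma 6.** *Assume (SC). Let $V_1\supset V_2\supset\cdots$ be convex subsets of $Z$, open relative to $Z$, such that the family $\{W_t,\ t\in T;\ V_m,\ m\in\mathbb N\}$ is centered. Then there exist $u\in[1,+\infty[^T$ and points $(x_m,s_m)\in V_m$ such that*

$$
h(s_mu)\le f(x_m),\quad\forall m\in\mathbb N .
$$

*Proof.* Some sequence enters the family. If $\dim X<\infty$, this follows from Proposition 2. If $X$ is separable and infinite dimensional, it follows from Proposition 1 applied to the traces of these sets on $Z$. In both cases the countably many sets $V_m$ do not affect the count, because $\mathfrak b$ and $\mathfrak p$ are uncountable. If $X$ is not separable, the family is countable.

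Take a subsequence $(x_m,s_m)$ with $(x_m,s_m)\in V_m$ for all $m$. For each $t$ we have $f_t(x_m)<s_m$ for large $m$. Since $f_t$ is finite-valued,

$$
u_t:=\max\Big\{1,\ \sup_m\frac{f_t(x_m)}{s_m}\Big\}
$$

is finite. Clearly $x_m\in A_{s_mu}$. $\square$

The next theorem shows that one ray determines both the value and the solvability of (D), whether or not there is a duality gap.

**Theorem 1.** *If (SC) holds, there exists $\bar u\in[1,+\infty[^T$ with the following properties:*

*(i) $v(\mathrm D)=\lim_{s\downarrow0}h(s\bar u)$;*

*(ii) if $v(\mathrm D)$ is finite, then (D) is solvable if and only if*

$$
\inf_{s>0}\frac{h(s\bar u)-v(\mathrm D)}{s}>-\infty. \tag{4.1}
$$

*Proof.* For any $\bar u\ge0$ the limit in (i) exists by monotonicity. By (2.1), it is at least $v(\mathrm D)$, and (4.1) holds whenever $v(\mathrm D)$ is finite and attained.

Choose real numbers $\beta_m>v(\mathrm D)$ decreasing to $v(\mathrm D)$, and let

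$$
V_m:=\{(x,s)\in Z\mid s<1/m,\ f(x)<\beta_m\}.
$$

Suppose that $V_m\cap\bigcap_{t\in S}W_t=\emptyset$ for some $m$ and some finite $S\subset T$, and put $s=1/(2m)$. Lemma 3 gives non-negative numbers $\mu$ and $\mu_t$, $t\in S$, with sum $1$, such that

$$
\mu(f(x)-\beta_m)+\sum_{t\in S}\mu_t(f_t(x)-s)\ge0,\quad\forall x\in C .
$$

Taking $x\in A$ shows that $\mu>0$. Dividing by $\mu$ we get $v(\mathrm D)\ge\beta_m$, a contradiction. So Lemma 6 applies. It provides $u^1\ge1$ and positive $s_m\to0$ with $h(s_mu^1)<\beta_m$. Hence (i) holds for every $\bar u\ge u^1$.

If $v(\mathrm D)=-\infty$ or (D) is solvable, take $\bar u=u^1$. Otherwise let $\alpha:=v(\mathrm D)$ and consider instead

$$
V_m:=\{(x,s)\in Z\mid f(x)<\alpha-ms\}.
$$

Fix $m$ and a finite set $S\subset T$. The system

$$
f(x)-\alpha<0,\qquad f(x)-\alpha+mf_t(x)<0,\quad t\in S,
$$

has a solution $x\in C$. If it did not, Lemma 3 would give $\lambda\in\mathbb R^{(T)}_+$ with $L(\cdot,\lambda)\ge\alpha$ on $C$, that is, a maximizer of (D). For such an $x$, choose $s$ with

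$$
\max\{0;\ f_t(x),\ t\in S\}<s<\frac{\alpha-f(x)}m .
$$

Then $(x,s)\in V_m\cap\bigcap_{t\in S}W_t$. Lemma 6 now provides $u^2\ge1$ and $s_m>0$ such that $h(s_mu^2)<\alpha-ms_m$ for all $m$. Thus (4.1) fails for every $\bar u\ge u^2$, and $\bar u:=\max\{u^1,u^2\}$ has both properties. $\square$

The formula in [13, Proposition 2.1] expresses $v(\mathrm D)$ as a supremum over all finite subsystems and all positive tolerances. Karney's formula [15, Proposition 3.1] is (i) with $\bar u\equiv1$, and it fails even for linear problems in $\mathbb R^2$ [13, Example 1.2]. Theorem 1 shows that, for finite-valued data satisfying (SC), it becomes true after each $f_t$ is divided by a suitable positive number.

**Theorem 2.** *Let (P) be bounded and assume (SC). Then inf-stability, sequential stability and radial stability of (P) are equivalent. The following statements are also equivalent:*

*(i) (P) is radially calm;*

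*(ii) $v(\mathrm D)=v(\mathrm P)$ and (D) is solvable;*

*(iii) (P) is inf-dif-stable.*

*Proof.* If (P) is radially stable, Theorem 1(i) gives $v(\mathrm D)\ge h(0)$, so (P) is inf-stable by Lemma 1. This proves the first assertion.

[(i) ⇒ (ii)] The problem is radially stable, so $v(\mathrm D)=h(0)$. The infimum in (4.1) is then $h'(0,\bar u)>-\infty$, and (D) is solvable.

The implication [(ii) ⇒ (iii)] is in Lemma 1, and [(iii) ⇒ (i)] is immediate. $\square$

For countable $T$ the proof reduces to a diagonal argument, and we claim no novelty for that case. Observe that (SC) holds for every system of linear or convex polynomial inequalities in $\mathbb R^n$. No restriction is then needed on $T$, on the degrees, or on the dependence of $f_t$ on $t$.

## 5. OPTIMALITY CONDITIONS AND CONSTRAINT QUALIFICATIONS

When a semi-infinite problem has a minimizer, (SC) can be replaced by a mild smoothness assumption at that point.

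**Theorem 3.** *Let $X=\mathbb R^n$, let $T$ be arbitrary, and let $a$ be a minimizer of (P). Assume that each $f_t$ is differentiable at $a$ and that, for some $\theta_t>0$,*

$$
f_t(x)=f_t(a)+\nabla f_t(a)(x-a)+O(\|x-a\|^{1+\theta_t})\quad\text{as }x\to a, \tag{5.1}
$$

*with no uniformity in $t$. Then the KKT condition holds at $a$ if and only if (P) is radially calm.*

*Proof.* The KKT condition implies radial calmness by Lemmas 1 and 2.

For the converse, use the Euclidean norm, with closed unit ball $B$. Decreasing $\theta_t$, we may suppose that it is rational. By (5.1) and continuity, there is $M_t>0$ such that

$$
q_t(x):=f_t(a)+\nabla f_t(a)(x-a)+M_t\|x-a\|^{1+\theta_t}\ge f_t(x),\quad\forall x\in a+B .
$$

Each $q_t$ is convex and semialgebraic, and has the same value and gradient at $a$ as $f_t$.

Consider the problem of minimizing $f$ on $C\cap(a+B)$ subject to $q_t(x)\le0$, $t\in T$. Its value function majorizes $h$ and equals $h(0)=f(a)$ at $0$. So this problem is radially calm, and it satisfies (SC). By Theorem 2 and Lemma 2(i), it satisfies the KKT condition at $a$. Since $N_{C\cap(a+B)}(a)=N_C(a)$, that condition is (2.2). $\square$

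Assumption (5.1) holds for all $\mathcal C^2$ constraints. Example 1 below shows that $\mathcal C^1$ is not enough.

**Definition 3.** *The system $\sigma$ is radially FM if (P) is radially calm for every $f\in X^*$ bounded below on $A$.*

A sufficient condition is that, for each $u\in\mathbb R^T$, there exist $\rho\ge0$ with

$$
\operatorname{dist}(x,A)\le\rho s,\quad\forall s>0,\ \forall x\in A_{su}. \tag{5.2}
$$

Indeed, (5.2) gives $h(su)\ge h(0)-\rho\|f\|s$.

**Corollary 1.** *Assume (SC). Then $\sigma$ is FM if and only if it is radially FM. It is LFM if and only if (P) is radially calm for every $f\in X^*$ attaining its minimum on $A$.*

*Proof.* Combine Theorem 2 with Lemma 2(ii) and (iii). $\square$

This is a converse of [6, Theorem 7]: under (SC), even the weak form (1.1) of its conclusion, required only for linear objectives, implies the FM property.

## 6. SHARPNESS OF THE THRESHOLDS

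In the examples, $C=X$ unless otherwise stated. When $\dim X=\infty$, we denote by $(e_n,e_n^*)_{n\ge0}$ a biorthogonal sequence in $X\times X^*$, scaled so that $\|e_n^*\|=1$. Sums and suprema over $n$ run over $\mathbb N$ unless indicated.

### 6.1. Stability

The first example already works in $X=\mathbb R$.

**Example 1.** Let $T=G$, take $c\in X^*$ with $\|c\|=1$, and define

$$
\varphi_g(r):=\int_0^r\sum_n2^{-n}\min\{1,2g(n)y^+\}\,dy,\qquad f_g:=\varphi_g\circ c .
$$

The integrand is continuous and non-decreasing, so $\varphi_g$ is convex and $\mathcal C^1$. It vanishes exactly on $]-\infty,0]$, and $\varphi_g'(0)=0$. Thus $A=\{x\mid c(x)\le0\}$. For $f=-c$, the origin is a minimizer at which (2.2) fails. Hence (P) is not inf-dif-stable and $\sigma$ is not LFM.

Integration over $[r/2,r]$ gives

$$
\varphi_g(r)\ge2^{-n-1}r\quad\text{whenever } g(n)r\ge1 .
$$

Given $u\in\mathbb R^G$, take $n$ from Lemma 4(i). If $s>0$, $x\in A_{su}$ and $c(x)>0$, choose $g$ with $u_g\le n$ and $g(n)c(x)\ge1$. Then

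$$
\operatorname{dist}(x,A)=c(x)\le2^{n+1}f_g(x)\le2^{n+1}ns .
$$

So (5.2) holds. Therefore $\sigma$ is radially FM and (P) is radially calm.

**Example 2.** Let $\dim X\ge2$, let $c,d\in X^*$ be linearly independent, and put $T=G$,

$$
f:=-c,\qquad f_g(x):=\sum_n2^{-n}\Big(c(x)-\frac{d(x)}{g(n)}\Big)^+ .
$$

Given $u\in\mathbb R^G$, take $n$ from Lemma 4(i). If $s\ge0$ and $x\in A_{su}$, then $c(x)-d(x)/g(n)\le2^nns$ for arbitrarily large values of $g(n)$. Hence $c(x)\le2^nns$. As $0\in A$, we conclude that $v(\mathrm P)=0$ and that (P) is radially calm.

If $c(x)$ is kept fixed and $d(x)\to+\infty$, then each $f_g(x)$ tends to $0$ by dominated convergence. Since $c(x)$ can be fixed arbitrarily, $v(\mathrm D)=-\infty$.

The remaining examples of this subsection rest on the following observation.

**Lemma 7.** *Let $C$ be a closed convex cone, let $f=-c$ with $c\in X^*$, and let every $f_t$ be sublinear. Assume that:*

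*(a) for each finite $S\subset T$ there is $x\in C$ with $c(x)>0$ and $f_t(x)\le0$ for all $t\in S$;*

*(b) no sequence $(x_k)$ in $C$ satisfies $c(x_k)=1$ for all $k$ and $\limsup_kf_t(x_k)\le0$ for all $t\in T$.*

*Then $v(\mathrm P)=0$ and $v(\mathrm D)=-\infty$, while (P) is radially calm and sequentially stable.*

*Proof.* We have $0\in A$. Applying (b) to constant sequences gives $c\le0$ on the cone $A$, so $v(\mathrm P)=0$. Given $\lambda\in\mathbb R^{(T)}_+$, apply (a) to its support. Then $L(rx,\lambda)\le-rc(x)\to-\infty$ as $r\to+\infty$. Thus $v(\mathrm D)=-\infty$.

By positive homogeneity, $h'(0,u)=h(u)$. If $h(u)=-\infty$, there are $x_k\in A_u$ with $0<c(x_k)\to+\infty$, and the sequence $x_k/c(x_k)$ contradicts (b).

If (P) is not sequentially stable, there are $\delta>0$, a pointwise null sequence $(u^k)$, and points $x_k\in A_{u^k}$ with $c(x_k)>\delta$. Then $f_t(x_k/c(x_k))\le|u^k_t|/\delta\to0$, which again contradicts (b). $\square$

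**Example 3.** Let $\dim X\ge3$, let $c,d,w\in X^*$ be linearly independent, and put $f=-c$. With $T=\mathbb N\cup G$, so that $|T|=\mathfrak b$, define

$$
f_m(x):=c(x)-\frac{d(x)}m,\qquad f_g(x):=\sup_n\Big(\frac{d(x)}n-\frac{w(x)}{g(n)}\Big)-c(x).
$$

Given a finite $S\subset T$, take $M\in\mathbb N$ not smaller than any integer in $S$. Choose $x$ with $c(x)=1$, $d(x)=M$, $w(x)\ge0$, and $w(x)\ge Mg(M)$ for all $g\in S\cap G$. Then $f_m(x)\le0$ for $m\in S\cap\mathbb N$. For $g\in S\cap G$, the terms of the supremum are at most $0$ if $n\le M$, and at most $1$ if $n>M$. So (a) holds.

Suppose that $(x_k)$ violates (b). The constraints $f_m$ force $d(x_k)\to+\infty$. Let $n_k$ be the integer part of $d(x_k)/3$, which is positive for large $k$. Then $f_g(x_k)\ge2-w(x_k)/g(n_k)$. Hence every $g\in G$ satisfies $g(n_k)\le w(x_k)$ for large $k$, contrary to Lemma 4(ii). So Lemma 7 applies.

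**Example 4.** Let $\dim X=\infty$, $T=\mathcal I$, and $f=-c$, where

$$
C:=\{x\mid e_n^*(x)\ge0,\ \forall n\in\mathbb N\},\qquad c:=\sum_n4^{-n}e_n^*,\qquad f_I:=\sum_{n\in I}2^{-n}e_n^* .
$$

Condition (a) holds with $x=e_n$, where $n\in\mathbb N$ lies outside the finitely many sets $I\in S$.

Let $x_k\in C$ and $c(x_k)=1$. Since $\sum_n2^{-n}=1$, there is $n_k$ with $2^{-n_k}e^*_{n_k}(x_k)\ge1$. Therefore $f_I(x_k)\ge1$ whenever $n_k\in I$. By Lemma 4(iii), for some $I$ this happens infinitely often. So (b) holds and Lemma 7 applies, with $|T|=\mathfrak p$.

**Example 5.** Let $X$ be non-separable and let $T=\omega_1$, the set of countable ordinals. Take $c\in X^*$ and $e\in X$ with $c(e)=1$. No separable subspace contains $\ker c$. By transfinite induction and the Hahn-Banach theorem, we can thus choose $y_\alpha\in\ker c$ and $a_\alpha\in X^*$, $\alpha<\omega_1$, such that

$$
a_\alpha(y_\alpha)=1,\qquad a_\alpha(e)=0,\qquad a_\alpha(y_\beta)=0,\ \ \forall\beta<\alpha .
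$$

Let $C$ be the closed linear span of $e$ and all the $y_\alpha$. Put $f:=-c$ and $f_\alpha:=c-a_\alpha$.

For finite $S$, the matrix $(a_\alpha(y_\beta))_{\alpha,\beta\in S}$ is triangular with unit diagonal. Hence some $y$ in the span of $\{y_\beta,\ \beta\in S\}$ satisfies $a_\alpha(y)=1$ for all $\alpha\in S$. Then (a) holds with $x=e+y$.

Any sequence $(x_k)$ in $C$ lies in the closed span of $e$ and $\{y_\beta,\ \beta<\alpha\}$ for some $\alpha<\omega_1$. Then $f_\alpha(x_k)=c(x_k)$ for all $k$. So (b) holds and Lemma 7 applies, with $|T|=\aleph_1$.

We can now prove the main result.

**Theorem 4.** *Let $X\ne\{0\}$ be a Banach space and let $T$ be a set. For problems (P) posed in $X$ and indexed by $T$, the following statements are equivalent:*

*(i) $|T|<\kappa(X)$;*

*(ii) every radially calm problem is inf-dif-stable.*

*If $\dim X\ge2$, they are also equivalent to each of the following:*

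*(iii) every radially stable problem is inf-stable;*

*(iv) for every problem there is $u\in\mathbb R^T_+$ such that $v(\mathrm D)=\lim_{s\downarrow0}h(su)$.*

*If $\dim X\ge3$, they are also equivalent to:*

*(v) every sequentially stable problem is inf-stable.*

*Proof.* By Theorems 1 and 2, (i) implies all the other statements.

Suppose that $|T|\ge\kappa(X)$. It suffices to give counterexamples with $\kappa(X)$ constraints, because we may set $f_t=0$ for the remaining indices. This changes neither $v(\mathrm P)$ nor the collection of functions $L(\cdot,\lambda)$, and it does not decrease any perturbed value.

If $\dim X<\infty$, Example 1 refutes (ii). In the dimensions indicated, Example 2 refutes (iii) and (iv), and Example 3 refutes (v). If $\dim X=\infty$, statements (ii)–(v) are all refuted by Example 4 when $X$ is separable, and by Example 5 when it is not. $\square$

**Corollary 2.** *Consider the assertion that every radially calm problem in $X$ with $\aleph_1$ constraints has a multiplier. If ZFC is consistent, this assertion is independent of ZFC for $X=\mathbb R^n$, $n\ge1$, and for $X=\ell_2$. It is also consistent that it holds in every $\mathbb R^n$ and fails in $\ell_2$.*

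*Proof.* By Theorem 4, the assertion means $\aleph_1<\mathfrak b$ for $\mathbb R^n$ and $\aleph_1<\mathfrak p$ for $\ell_2$. Each of the cases $\aleph_1=\mathfrak p=\mathfrak b$, $\ \aleph_1=\mathfrak p<\mathfrak b$ and $\aleph_1<\mathfrak p=\mathfrak b$ is consistent with ZFC [2, Sections 7 and 11]. $\square$

Condition (SC) places no bound on the number of linear constraints in $\mathbb R^n$. This exemption fails in every infinite dimensional space, even if $C=X$, $T$ is a compact metric space, and $t\mapsto f_t$ is norm continuous.

**Example 6.** Let $\dim X=\infty$, $T=\{-1,1\}^{\mathbb N}$, and $f=-c$, where

$$
c:=\sum_n4^{-n}e_n^*,\qquad f_t:=\sum_n2^{-n}t_ne_n^* .
$$

For finite $S\subset T$ there are $n<m$ with $t_n=t_m$ for all $t\in S$. Then (a) holds with $x=2^ne_n-2^me_m$.

Suppose that $\limsup_kf_t(x_k)\le0$ for all $t$. Since $f_{-t}=-f_t$, we have $f_t(x_k)\to0$ for all $t$. Thus the vectors $y^k:=(2^{-n}e_n^*(x_k))_n\in\ell_1$ satisfy $\sum_{n\in I}y_n^k\to0$ for every $I\subset\mathbb N$. By the lemma of Schur and Phillips [5, Chapter VII], this implies $\|y^k\|_1\to0$. Hence $c(x_k)\to0$, so (b) holds and Lemma 7 applies.

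### 6.2. Constraint qualifications

Example 1 gives a radially FM system with $\mathfrak b$ constraints which is not even LFM. We now obtain such systems at the other two thresholds.

**Example 7.** Let $\dim X=\infty$, $T=\mathcal I$, and

$$
a_n:=e_0^*+e_n^*,\qquad f_I(x):=\sup_{n\in I}a_n(x).
$$

Then $A=\{x\mid a_n(x)\le0,\ \forall n\in\mathbb N\}$. The strong Slater condition holds, since $f_I(-e_0)=-1$ for all $I$.

Given $u\in\mathbb R^{\mathcal I}$, take $j$ from Lemma 4(iv). If $s>0$ and $x\in A_{su}$, then $a_n(x)\le js$ for all $n$, so $x-jse_0\in A$. Thus (5.2) holds and $\sigma$ is radially FM.

The functional $f:=-\sum_n2^{-n}a_n$ attains its minimum on $A$ at $0$. Given $\lambda\in\mathbb R^{(T)}_+$, choose $n\in\mathbb N$ outside all $I$ with $\lambda_I>0$. Then $L(e_n,\lambda)=-2^{-n}<0$. So there is no multiplier, and $\sigma$ is not LFM.

**Example 8.** Suppose that $X$ has an uncountable biorthogonal system. Select from it a pair $(e,e^*)$ and further pairs $(e_\alpha,e_\alpha^*)$, $\alpha<\omega_1$, scaled so that $\|e_\alpha^*\|=1$. Let $C$ be the closed linear span of $e$ and all the $e_\alpha$. With $T=\omega_1\times\mathbb N$, define

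$$
p(x):=\sup_{\alpha<\omega_1}e_\alpha^*(x),\qquad f_{\alpha,n}:=e^*+\Big(1-\frac1n\Big)p+\frac1ne_\alpha^* .
$$

Then $A=\{x\in C\mid e^*(x)+p(x)\le0\}$. Each $x\in C$ satisfies $e_\alpha^*(x)=0$ for all but countably many $\alpha$, so $p\ge0$ on $C$.

Hence $f=-e^*$ attains its minimum on $A$ at $0$. Let $\lambda\in\mathbb R_+^{(T)}$ be supported in $S\times\{1,\dots,N\}$, with $S$ finite. The point $x=e-N\sum_{\alpha\in S}e_\alpha$ satisfies $f_{\alpha,n}(x)=1-N/n\le0$ on that support, so $L(x,\lambda)\le-1$. Thus $\sigma$ is not LFM.

To see that $\sigma$ is radially FM, let $f=-v$, $v\in X^*$, be bounded below on the cone $A$. Then $v\le0$ on $A$ and $v(\mathrm P)=0$. The set $A$ contains $-e$ and all the points $x-(e^*(x)+p(x))e$ with $x\in C$. Therefore

$$
v(e)\ge0\quad\text{and}\quad v\le v(e)(e^*+p)\ \text{ on } C .
$$

If $v(e)=0$, then $v$ vanishes on $C$ and there is nothing to prove. Otherwise we may assume $v(e)=1$. Then $w:=v-e^*$ satisfies $w\le p$ on $C$ and $w(e)=0$. Also $w(e_\alpha)\ge0$, because $p(-e_\alpha)=0$. There are two cases.

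Suppose first that $w(e_\alpha)\ge1/n$ for some $\alpha$ and $n$. For $x\in C$, the point $x':=x+(p(x)-e_\alpha^*(x))e_\alpha$ satisfies $p(x')=p(x)$. Hence

$$
w(x)+\frac{p(x)-e_\alpha^*(x)}n\le w(x')\le p(x).
$$

This says that $v\le f_{\alpha,n}$ on $C$. So (P) has a multiplier and is radially calm.

In the remaining case $v=e^*$ on $C$. Given $u\in\mathbb R^T$, there is $j\in\mathbb N$ such that $u_{\alpha,1}\le j$ for uncountably many $\alpha$. If $s>0$ and $x\in A_{su}$, then $e^*_\alpha(x)=0$ for one of these $\alpha$, so $v(x)=f_{\alpha,1}(x)\le js$. Thus $h'(0,u)\ge-j$, and (P) is again radially calm.

**Theorem 5.** *Let $X\neq\{0\}$ be a Banach space which is separable or has an uncountable biorthogonal system. For systems in $X$ indexed by a set $T$, the following statements are equivalent:*

*(i) $|T|<\kappa(X)$;*

*(ii) every radially FM system is FM;*

*(iii) every radially FM system is LFM.*

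*Proof.* [(i) ⇒ (ii)] This is contained in Corollary 1.

[(ii) ⇒ (iii)] FM systems are LFM by [6, Corollary 2], or by Lemma 2.

[(iii) ⇒ (i)] Suppose that $|T|\ge\kappa(X)$. Take Example 1, 7 or 8, according as $X$ is finite dimensional, separable and infinite dimensional, or non-separable. After adding null constraints, it is a radially FM system indexed by $T$ which is not LFM. $\square$

Theorem 5 covers, in particular, all non-zero Hilbert spaces. For a non-separable space with no uncountable biorthogonal system, Corollary 1 and Example 7 place the threshold for its statements (ii) and (iii) between $\aleph_1$ and $\mathfrak p$, and we have not determined it. Theorem 4 needs no such restriction on $X$.
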